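# The Smallest Universal Machine for Predicting Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite-state predictor consists of a machine, which decides what to remember, and a rule, which turns the state into a guess. We ask how well one fixed machine with $2^k$ states can compete with all $S$-state predictors on every binary sequence, when its rule is chosen in hindsight. It is proved that the Markov machine, which stores the last $k$ bits, is asymptotically optimal among all machines, including the leading constant, whenever $S\to\infty$ and $\log S\le k\le 2^{S^{o(1)}}$. In particular, a fixed excess error $0<\epsilon<1/2$ requires $S^{1/(1-h(1/2-\epsilon))+o(1)}$ states, where $h$ is the binary entropy function. The Markov machine remains optimal within a power of $\log k$ until $k=S^{(1-o(1))S}$, which is nearly the memory needed to run all $S$-state machines in parallel. Converses for data compression and for randomized machines are also given.

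**Index Terms**—Predictability, individual sequences, finite-state machines, Markov predictors, memory, converse theorems.

## I. INTRODUCTION

Suppose that a designer has $k$ bits of memory in which to summarize the past of a binary sequence, in order to guess its next bit. The way the memory is updated must be fixed before anything is known about the sequence. The table that converts the memory contents into a guess may be tuned to the sequence afterwards. What should the memory hold?

The question comes from the work of Feder, Merhav, and Gutman [1]. They showed that the best table for a given machine can be learned sequentially, so that universal prediction reduces to the choice of a machine. To compete with all $S$-state predictors they considered two machines. The *product machine* runs all $S$-state machines side by side. It loses nothing, but is enormous. The *Markov machine* keeps the last $k$ bits, and its excess fraction of errors is at most $\sqrt{\ln S/(2(k+1))}$.

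One might expect something much better to lie between these two. The Markov machine makes no attempt to select what is worth keeping. A machine with $k=S^{10}$ bits, for example, has room to store many candidate predictors, test them, and replace those that fail.

Earlier work does not rule this out. The bound of [1] has been extended to other loss functions [2] and to richer classes of automata [3]. For hidden Markov sources, Sharan, Kakade, Liang, and Valiant [4, Proposition 3] proved a converse that matches it within a constant factor. Their converse concerns predictors that see only a window of recent outcomes, whereas a general machine may keep a bit for as long as it likes. Lower bounds for general machines with a rule fixed in advance appear in [5], [6], and for prediction with expert advice in [7]–[9]. These bounds measure the memory needed to find out which reference predictor is good. Here the rule knows that for free, and memory is needed to follow the *state* of that predictor. A fixed memory with a trained readout is also the principle of reservoir computing, which was tested on finite-state sources in [10].

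We show that there is essentially nothing between the two machines of [1]. For large $S$, and over a range of $k$ that extends beyond every power of $S$, no machine improves on the Markov machine even by a constant factor. For still larger $k$, no machine improves on it by more than a power of $\log k$, until $k$ is nearly large enough to hold the product machine.

The proof has two parts. Section II gives a way to generate a sequence that favors a randomly chosen predictor, while the given machine learns nothing about which one was chosen. Sections III and IV then supply two families of predictors whose states cannot all be followed at once. The first uses sampling and hashing, and the second uses permutation groups. Finally, Section V treats data compression and randomized machines.

## II. THE DEFICIENCY OF A MACHINE

A *machine* $g$ has a finite set of states, an initial state $s_1$, and a next-state function $s_{t+1}=g(s_t,x_t)$. We write $g(s,w)$ for the state reached from $s$ on reading the word $w$. A *predictor* is a pair $(f,g)$ that guesses $f(s_t)\in\{0,1\}$ for $x_t$. Let $N_n(s,x)$ count the times $t\le n$ with $s_t=s$ and $x_t=x$. As in [1], the fraction of errors under the best rule $f$ is

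$$\pi(g;x_1^n)=\frac1n\sum_s\min\{N_n(s,0),N_n(s,1)\},\tag{1}$$

and $\pi_S(x_1^n)$ is the minimum of (1) over machines with at most $S$ states.

Define the *deficiency* of $g$, and the least deficiency attainable with $k$ bits, by

$$\Delta_S(g)=\sup_{\mathbf x}\,\limsup_{n\to\infty}\,[\pi(g;x_1^n)-\pi_S(x_1^n)],\qquad \Delta(S,k)=\min_g\Delta_S(g).\tag{2}$$

The supremum is over all infinite binary sequences, and the minimum is over all machines with at most $2^k$ states. Clearly, $\Delta(S,k)$ is nonnegative and nonincreasing in $k$.

Logarithms are to base 2, except for $\ln$. For $0\le u\le1$, let

$$C(u)=1-h\Big(\frac{1-u}{2}\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$

Let $\beta$ be the inverse function of $C$, with $\beta(R)=1$ for $R>1$. The function $C$ is convex, so $\beta(tR)\ge t\beta(R)$ for $0\le t\le1$. The ratio $C(u)/u^2$ increases continuously from $1/(2\ln 2)$ to 1. Hence

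$$\sqrt R\le\beta(R)\le\sqrt{2R\ln2},\qquad 0\le R\le1,\tag{3}$$

with asymptotic equality on the right as $R\to0$. For the same reason,

$$C((1-\eta)u)/C(u)\to1\quad\text{as }\eta\to0,\text{ uniformly in }0<u\le1.\tag{4}$$

We first record the performance of the two machines. This is the argument of [1], with Fano's inequality in place of Pinsker's and with isomorphic machines counted once.

**Theorem 1:** The Markov machine $g$ of order $k$ satisfies

$$\Delta_S(g)\le\frac12\,\beta\Big(\frac{\log S}{k+1}\Big)\le\sqrt{\frac{\ln S}{2(k+1)}}.\tag{5}$$

Furthermore, $\Delta(S,k)=0$ for $k\ge S^3(eS)^S$.

*Proof:* Fix $\mathbf x$ and a subsequence of lengths that attains the limit superior in (2). Passing to a further subsequence, we may assume that one predictor, with states $q_t$, attains $\pi_S$ throughout. We may also assume that the empirical law of $(q_t,x_t,\dots,x_{t+k})$ converges, say to the law of $(Q,X_0,\dots,X_k)$.

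Let $e(X|Y)$ be the least probability of error in guessing $X$ from $Y$. The law of $X_0^k$ is shift invariant, and $q_{t+j}$ is a function of $(q_t,x_t^{t+j-1})$. So for every $0\le j\le k$,

$$\lim\pi(g;x_1^n)\le e(X_j|X_0^{j-1}),\qquad \lim\pi_S(x_1^n)\ge e(X_j|X_0^{j-1},Q).$$

If $X$ is binary and $d=e(X)-e(X|Y)$, the concavity of $h$ gives
$$I(X;Y)\ge h(e(X))-h(e(X|Y))\ge C(2d).$$
By the convexity of $C$, the resulting bound also holds conditionally. The terms $I(X_j;Q|X_0^{j-1})$ sum to at most $\log S$, so one of them is at most $\log S/(k+1)$. This proves (5).

A machine with $i$ states, all reachable, has $(i-1)!$ distinct labelings in which the initial state is 1. There are therefore at most $i^{2i}/(i-1)!\le i(ei)^i$ such machines up to isomorphism. The product of all of them, for $i\le S$, needs at most $S^3(eS)^S$ bits, and its state determines the state of each factor. $\square$

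The main obstacle to a converse is that the sequence is infinite. If it favors some predictor, then $g$ has unlimited time to notice this and begin following that predictor. The next lemma removes the obstacle.

Let the *gain* $G(a,q,w)$ be the number of correct guesses minus the number of errors made by a predictor $a$ on a word $w$, starting from state $q$.

**Lemma 1:** Fix a machine $g$ and a law $P$ on $\{0,1\}^N$. Let $\theta$ be a random variable with finitely many values. For each $\theta$, let $a_\theta$ be a predictor with at most $S$ states, and let $\mathcal Q_\theta$ be a set of its states containing the initial one. Suppose that for every $\theta$, every state $s$ of $g$, and every $q\in\mathcal Q_\theta$, there is a random word $W$ of length $N$ such that:

1. $W$ leads $a_\theta$ from $q$ into $\mathcal Q_\theta$, and $g(s,W)$ has exactly the law it would have if $W$ were drawn from $P$;
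2. $EG(a_\theta,q,W)\ge Nu(\theta,s)$, and $EG((f,g),s,W)\le Nv(\theta,s)$ for every rule $f$.

If $E_\theta u(\theta,s)\ge\bar u$ and $E_\theta v(\theta,s)\le\bar v$ for every $s$, then there is a random infinite sequence with

$$E\limsup_n\pi_S(X_1^n)\le\frac{1-\bar u}2,\qquad E\liminf_n\pi(g;X_1^n)\ge\frac{1-\bar v}2.\tag{6}$$

In particular, $\Delta_S(g)\ge(\bar u-\bar v)/2$.

*Proof:* Draw $\theta$ once. Then concatenate words, drawing each afresh according to $\theta$ and the current pair $(s,q)$. By condition 1, given $\theta$, the states of $g$ at the word boundaries form a finite Markov chain whose law does not depend on $\theta$. Their empirical distribution therefore converges almost surely to a random limit $\hat p$ that is independent of $\theta$.

Apply the strong law for bounded martingale differences. Almost surely, the gain per bit of $a_\theta$ has limit inferior at least $\sum_s\hat p(s)u(\theta,s)$. Likewise, the gain per bit of each of the finitely many predictors $(f,g)$ has limit superior at most $\sum_s\hat p(s)v(\theta,s)$. Taking expectations and using the independence gives (6). $\square$

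## III. OPTIMALITY OF MARKOV MACHINES

Our main result is that (5) cannot be improved by any other use of the memory.

**Theorem 2:** For every $0<\eta<1$ there is an $S_0$ with the following property. If $k\ge\max\{2,\log S\}$ and $S'\triangleq S/\log^2k\ge S_0$, then

$$\Delta(S,k)\ge\frac{1-\eta}2\,\beta\Big(\frac{\log S'}{k}\Big).\tag{7}$$

*Proof:* The competing predictor will hash a window of slightly more than $k$ past bits into a short key, and guess the next block by the codeword with that index. The sequence will be arranged so that this is the nearest codeword. Since $g$ does not know the hash function and cannot store the window, it cannot tell that anything has been arranged. The predictor may be far too small to count to $k$, so it samples the window by content rather than by position. The use of a storage bound for secrecy is due to Maurer [11], and sampling before hashing comes from [12], [13].

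*Parameters.* Fix a machine $g$ with at most $2^k$ states and an integer $r\ge14/\eta$, and put $J=r^2$. Implied constants depend only on $r$. We take $S_0$ large, which makes $k$ large as well.

For an integer $\ell$, let $d=\lceil\log(r\ell)\rceil$. A *record* consists of an *address* of $d$ bits followed by a *payload* of $rd$ bits, and so has length $\lambda=(r+1)d$. A *block* consists of $\ell$ records and has length $b=\ell\lambda$. Choose the least $\ell$ with $b\ge k/(r-7)$, and let $m=\lfloor\log S'/(r+2)\rfloor$. Then

$$\frac k{r-7}\le b\le\frac k{r-8},\qquad\lambda=O(\log b),\qquad m\le b\Big(1-\frac5r\Big).\tag{8}$$

We use two *markers*, $\mathtt N=0^\lambda$ and $\mathtt E=10^{\lambda-1}$, both of which are records with zero payload. Our words have the form

$$w=B_1\,\mathtt N\,B_2\,\mathtt N\cdots\mathtt N\,B_J\,\mathtt E,$$

and length $N=J(b+\lambda)\le2Jb$. Under $P$, the blocks $B_i$ are independent and uniform.

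Call a block *regular* if none of its payloads is zero and at most $2\ell/r$ of its records repeat an earlier address of that block. Call a word regular if all its blocks are. Each record repeats an address with conditional probability at most $1/r$. By Hoeffding's inequality,

$$P(w\text{ is not regular})\le J\big(\ell2^{-rd}+e^{-2\ell/r^2}\big)\le1/b.\tag{9}$$

*The codebook.* Let $\langle z,B\rangle$ be the number of agreements minus the number of disagreements between two words. The following variant of the covering lemma of rate-distortion theory is proved in Appendix A.

**Lemma 2:** For all sufficiently large $m$ and all $b\ge m$, there are words $z_\kappa\in\{0,1\}^b$, $\kappa\in\mathbb F_2^m$, each of period $m^3$, such that $F(B)\triangleq\max_\kappa\langle z_\kappa,B\rangle$ satisfies
$$EF(B)\ge(1-1/r)\,b\,\beta(m/b)$$
for uniform $B$.

Let $\phi(B)$ be an index that attains this maximum.

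*The predictor.* Let $\sigma_\alpha(B)\in\mathbb F_2^{rd}$ be the sum of the payloads in $B$ with address $\alpha$. Put
$$T=\lceil2r^2\ln(J2^{mJ}b^2)\rceil=O(m+\log b).$$
The seed $\theta$ consists of $T$ addresses, which form a set $A$, of vectors $o_i\in\mathbb F_2^m$, and of $m\times rd$ binary matrices $M_{ij\alpha}$. All are drawn independently and uniformly. Define the keys

$$\kappa_i(w)=o_i+\sum_{j=i-r}^{i-1}\ \sum_{\alpha\in A}M_{ij\alpha}\,\sigma_\alpha(B_j),\qquad r<i\le J.\tag{10}$$

On a regular word, $a_\theta$ guesses zeros in the first $r$ blocks, and guesses $z_{\kappa_i(w)}$ in block $i>r$. To do so, it stores:

- the block number $i$, the position in the record, and the position in the block modulo $m^3$;
- the first bit of the record, and whether its payload has been zero so far;
- the part of the address read so far if it is a prefix of a member of $A$, and a blank otherwise;
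- the current partial sums (10) for $\kappa_i,\dots,\kappa_{i+r}$.

Each payload bit equal to 1, at an address in $A$, adds one matrix column to each unfinished sum. At the end of a record with zero payload, the predictor looks at the first bit of that record. If it is 0, the predictor passes to the next block, if there is one. If it is 1, the predictor returns to its initial state.

The position in the record is never lost, so every word of our form, regular or not, returns $a_\theta$ to its initial state. We let $\mathcal Q_\theta$ consist of that state alone. The number of states is at most

$$4J\lambda m^3(T+1)\,2^{(r+1)m}\le O(m^42^{-m})\,S'\log^2k\le S.$$

*The words.* Define the weight

$$\Lambda_\theta(w)=\mathbf 1\{w\text{ is regular}\}\prod_{i=r+1}^J2^m\,\mathbf 1\{\kappa_i(w)=\phi(B_i)\}.\tag{11}$$

Because of the offsets $o_i$, we have $E_\theta\Lambda_\theta(w)=1$ for every regular $w$. For a partition $\mathcal K$ of the set of words, put

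$$D_\theta(\mathcal K)=\sum_{K\in\mathcal K}\Big|\sum_{w\in K}P(w)\,(\Lambda_\theta(w)-1)\Big|.$$

The next lemma, also proved in Appendix A, says that a summary of $k+1$ bits hardly notices the weight.

**Lemma 3:** If $\mathcal K$ has at most $2^{k+1}$ cells and does not depend on $\theta$, then $E_\theta D_\theta(\mathcal K)\le3/b$.

Fix a state $s$, and let $\mathcal K_0$ partition the words according to $g(s,w)$. On each cell $K$, rescale the measure $\Lambda_\theta P$ to have mass $P(K)$. If it vanishes on $K$, use $P$ there instead. Draw $W$ from the resulting law $P_{\theta,s}$. Condition 1 of Lemma 1 then holds, and

$$\|P_{\theta,s}-\Lambda_\theta P\|_1=D_\theta(\mathcal K_0).\tag{12}$$

*The gains.* For $1\le t\le N$, let $\mathcal K_t$ partition the words according to their $t$th bit and the state of $g$ just before that bit. Under $P$, every bit outside the markers is fair and independent of that state. Hence, by (12), every rule $f$ satisfies

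$$EG((f,g),s,W)\le J\lambda+\sum_{t=1}^N\big[D_\theta(\mathcal K_0)+D_\theta(\mathcal K_t)\big].\tag{13}$$

By Lemma 3, the mean of the right-hand side over $\theta$ is at most $J(\lambda+12)$.

Whenever $\Lambda_\theta(w)>0$, the gain of $a_\theta$ on $w$ is at least

$$\Phi(w)=\sum_{i\le r}\langle0^b,B_i\rangle+\sum_{i>r}F(B_i)-J\lambda.$$

This function does not depend on $\theta$, and $|\Phi|\le N$. By (12), the expected gain of $a_\theta$ is at least
$$\sum_wP(w)\Lambda_\theta(w)\Phi(w)-ND_\theta(\mathcal K_0).$$
By (9) and Lemma 3, the mean of this over $\theta$ is at least $E_P\Phi-4N/b$. Thus Lemma 1 applies with

$$\bar u=\frac{(1-1/r)EF-\lambda-8}{b+\lambda},\qquad\bar v=\frac{\lambda+12}{b+\lambda}=O\Big(\frac{\log k}k\Big).\tag{14}$$

By (3), $b\beta(m/b)\ge\sqrt{bm}$, which is much larger than $\lambda$. By (8), $m/b\ge(1-11/r)(\log S')/k$. Lemma 2 now gives

$$\bar u-\bar v\ge\Big(1-\frac3r\Big)\beta\Big(\frac mb\Big)\ge\Big(1-\frac{14}r\Big)\beta\Big(\frac{\log S'}k\Big),\tag{15}$$

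and (7) follows. $\square$

We note three consequences.

1) If $S\to\infty$ and $\log S\le k\le2^{S^{o(1)}}$, then Theorems 1 and 2 give

$$\Delta(S,k)=\frac{1+o(1)}2\,\beta\Big(\frac{\log S}k\Big).\tag{16}$$

When also $k/\log S\to\infty$, this is $(1+o(1))\sqrt{\ln S/(2k)}$. So the constant in [1, Theorem 2] is the best possible among all machines of the same size.

2) By (16) and monotonicity, $\Delta(S,k)\to1/2$ when $k\le\lceil\log S\rceil$. Thus every machine with about $S$ states does little better than coin tossing on some sequence that another $S$-state machine predicts almost perfectly.

3) For $\log S\le k\le2^{S^{1/4}}$ we have $S'\ge\sqrt S$, so the Markov machine is still optimal within a constant factor.

## IV. VERY LARGE MACHINES

Theorem 2 says nothing once $k$ exceeds $2^{\sqrt S}$, while the product machine uses about $S^S$ bits. The next theorem shows that the deficiency continues to decay like $1/\sqrt k$, up to a power of $S$, across almost all of this gap.

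**Theorem 3:** There is an absolute constant $c>0$ such that, for $S\ge7$ and $1\le k\le(S-4)!/4$,

$$\Delta(S,k)\ge\frac c{S^4\sqrt k}.\tag{17}$$

*Proof:* We exhibit $4k$ predictors whose states, after a random input, carry more information than $g$ can hold. All constants in this proof are absolute.

Let $d$ be the odd member of $\{S-3,S-2\}$. For each permutation $y$ of $\{2,\dots,d\}$, let $g_y$ be the machine on $\Omega=\{\infty,0,1,\dots,d\}$ in which the inputs 0 and 1 act as the permutations

$$\tau_0=(\infty\;0)(1\;2\cdots d),\qquad\tau_1=(0\;1)\,y.\tag{18}$$

Let $a_y$ be $g_y$ with a rule that guesses 1 on exactly $\lfloor|\Omega|/2\rfloor$ states. Since $(d-1)!\ge4k$, we can fix a set $Y$ of $4k$ such permutations. The following two lemmas are proved in Appendix B.

**Lemma 4:** There is an $L$ with $8S^4\le L=O(kS^7\log S)$ such that, for uniform $U\in\{0,1\}^L$ and any states $q_y$, the vector $(g_y(q_y,U))_{y\in Y}$ has entropy at least $2k$.

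**Lemma 5:** If $L\ge8S^4$, $q\ne q'$, and $V\in\{0,1\}^L$ is uniform, then
$$E|G(a_y,q,V)-G(a_y,q',V)|\ge c_1\sqrt L.$$

Fix a machine $g$ with at most $2^k$ states, and a state $s$. Draw $U$ uniformly and put $s'=g(s,U)$. Let $U'$ be a conditionally independent copy of $U$ given $s'$, and define

$$p(y,s)=\min_q\Pr\{g_y(q,U)\ne g_y(q,U')\}.$$

Let $q_y$ attain this minimum, and write $Q_y=g_y(q_y,U)$. By Lemma 4,
$$\sum_{y\in Y}H(Q_y|s')\ge2k-H(s')\ge k.$$
By conditional independence and Fano's inequality,
$$H(Q_y|s')=H(Q_y|s',U')\le h(p(y,s))+p(y,s)\log S.$$
The average $\bar p$ of $p(y,s)$ over $Y$ therefore satisfies $h(\bar p)+\bar p\log S\ge1/4$, and so

$$\bar p\ge c_2/\log S.\tag{19}$$

Now fix $y$ and any state $q$ of $a_y$. Draw $V\in\{0,1\}^L$ uniformly and independently of $(U,U')$, and put

$$D=G(a_y,g_y(q,U),V)-G(a_y,g_y(q,U'),V).$$

Given $(U,U')$, sort the $2^L$ values of $V$ by the value of $D$, breaking ties arbitrarily. Let $U^*=U$ if $V$ is in the upper half, and $U^*=U'$ otherwise. Our word is the concatenation $W=U^*V$.

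The choice between $U$ and $U'$ is a fair coin independent of $(U,U')$, so $U^*$ is uniform. Moreover, $g(s,U^*)=s'$ is independent of $V$. Hence $g(s,W)$ has the same law as for a uniform word, and every rule for $g$ has expected gain zero on $W$.

The expected gain of $a_y$ on $U^*$ is zero as well. Given $(U,U')$, both gains in the definition of $D$ have mean zero. So the conditional expected gain of $a_y$ on $V$ is $\frac12E|D-\mu|$, where $\mu$ is a conditional median of $D$. Since $ED=0$, we have $|\mu|\le E|D-\mu|$, and this gain is at least $\frac14E|D|$. By Lemma 5,

$$EG(a_y,q,W)\ge\tfrac14c_1\,p(y,s)\sqrt L.$$

Apply Lemma 1 with $N=2L$, $P$ uniform, $\theta$ uniform on $Y$, and $\mathcal Q_\theta=\Omega$. By (19), we may take $\bar v=0$ and $\bar u=c_1c_2/(8\sqrt L\log S)$. The bound on $L$ gives (17). $\square$

We can now say how much memory a given accuracy requires. Let $k(S,\epsilon)$ be the least $k$ with $\Delta(S,k)\le\epsilon$, and put

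$$k_M=\frac{\log S}{1-h(1/2-\epsilon)},$$

with $k_M=\infty$ for $\epsilon=0$.

**Corollary 1:** Fix $0<\epsilon_0<1/2$ and let $S\to\infty$. Uniformly in $0\le\epsilon\le\epsilon_0$,

$$k(S,\epsilon)=\big(\min\{k_M,\ S^S\}\big)^{1+o(1)}.\tag{20}$$

If in addition $\log(1/\epsilon)\le S^{o(1)}$, then $k(S,\epsilon)=(1+o(1))\,k_M$.

*Proof:* The upper bounds follow from Theorem 1. Let $k=k(S,\epsilon)$. By consequence 2 of Theorem 2, $k>\log S$ for large $S$. Note that $k_M\le\ln S/(2\epsilon^2)$. There are three cases.

- If $k\le2^{S^{1/4}}$, then (7) and (3) give $k_M=O(k)$.
- If $2^{S^{1/4}}<k\le(S-4)!/4$, then (17) gives $k_M=O(S^9k)=O(k\log^{36}k)$.
- Otherwise, $k\ge S^{(1-o(1))S}$.

This proves (20). Under the additional hypothesis, $k\le k_M\le2^{S^{o(1)}}$. Then (16) and (4) give $C(2\epsilon)\ge(1-o(1))(\log S)/k$, as required. $\square$

In particular, a machine with zero deficiency needs $S^S2^{\pm O(S)}$ bits. Its number of states is doubly exponential in $S$, like that of the product machine.

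## V. COMPRESSION AND RANDOMIZED MACHINES

In data compression and gambling, the role of $\pi(g;x_1^n)$ is played by the empirical conditional entropy $\rho(g;x_1^n)$ of a bit given the state. Define $\rho_S$ and $\Delta^\rho(S,k)$ accordingly.

**Corollary 2:** If $S\to\infty$ and $\log S\le k\le S^{o(1)}$, then
$$\Delta^\rho(S,k)=(1+o(1))\,\frac{\log S}{k},$$
and the Markov machine attains this asymptotic value.

*Proof:* The upper bound $\log S/(k+1)$ is [1, (42)]. It also follows from the proof of Theorem 1, with entropies in place of error probabilities.

For the converse, recall from [1, (59), (61)] that every machine satisfies $2\pi\le\rho\le h(\pi)$ on every finite sequence. With Jensen's inequality, (6) then gives $\Delta^\rho(S,k)\ge C(\bar u)-\bar v$. In (14), $\bar v=o((\log S)/k)$. The result follows from (15) and (4), on letting $S\to\infty$ and then $r\to\infty$. $\square$

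Lemma 1 uses the fact that the state of $g$ is determined by the sequence. Suppose instead that $g$ draws $s_{t+1}$ at random, from a law that depends on $(s_t,x_t)$. For every fixed accuracy $\epsilon$, the exponent in the number of states remains the same, as the next result shows.

**Corollary 3:** Let $S\to\infty$ and $\log S\le k\le S^{o(1)}$. For every randomized machine $g$ with at most $2^k$ states, there is a sequence on which, almost surely,
$$\liminf_n\,[\pi(g;x_1^n)-\pi_S(x_1^n)]\ge\frac{1-o(1)}2\,\beta\Big(\frac{\log S}k\Big).$$

*Proof:* We replace the random seed by a short list of seeds, as in Newman's argument [14]. Carry out the construction of Theorem 2 with $\lfloor S/k^5\rfloor$ in place of $S$, and with the one-cell partition in place of $\mathcal K_0$. If $\Lambda_\theta$ vanishes identically, use a fixed regular word, for which (12) still holds. The resulting law $P_\theta$ is supported on regular words and does not depend on $s$.

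Let $M$ be a power of 2 with $k^4\le M<2k^4$, and draw independent seeds $\theta_1,\dots,\theta_M$. An *extended word* consists of a uniform index $i$, written in $\log M$ bits, followed by a word drawn from $P_{\theta_i}$. A predictor with at most $S$ states can read $i$, run $a_{\theta_i}$ up to the marker $\mathtt E$, and start again.

Let $u_i$ be the expected gain per bit of this predictor given the index $i$. Let $v_i(s)$ be the corresponding quantity for $g$ started at $s$, maximized over rules. Once the random choices of $g$ are fixed, (13) and Lemma 3 apply as before. Averaging over these choices and over the seed gives
$$Ev_i(s)\le O((\log k)/k),\qquad Eu_i\ge\bar u-O((\log k)/k).$$

These variables lie in $[-1,1]$ and are independent for different $i$. By Hoeffding's inequality, each of the at most $2^k+1$ averages over $i$ is within $1/k$ of its mean, except with probability $2e^{-k^2/2}$. Fix seeds for which all of them are, and concatenate independent extended words.

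By the martingale strong law, the gain per bit of our predictor almost surely exceeds that of every rule for $g$, in the limit, by at least $\bar u-O((\log k)/k)$. By Fubini's theorem, this holds almost surely for some fixed sequence. The claim follows from (15) and (3), since $r$ is arbitrary. $\square$

Three questions remain open. For $k$ beyond $2^{\sqrt S}$, our bounds on $\Delta(S,k)$ differ by a power of $S$. The least $k$ with $\Delta(S,k)=0$ is located only within a factor $2^{O(S)}$. Finally, we have not determined what randomized machines can do once $k$ is large enough to store a candidate predictor. The algorithms of [8] suggest that randomization may help in that range.

## APPENDIX A

*Proof of Lemma 2:* Write bits as signs. Here $o(1)$ refers to $m\to\infty$, uniformly in $b$. Put $m'=(1-1/(2r))m$ and $t=\beta(m'/b)$, so that $\sqrt{m'/b}\le t\le\sqrt{2m/b}$. Let $\xi_i$ be the sum of $B$ over the $i$th nonempty residue class modulo $m^3$. A periodic word is given by one sign $\zeta_i$ per class, and then $\langle z,B\rangle=\sum_i\zeta_i\xi_i$.

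We claim that, with probability $1-o(1)$,

$$\sum_i\xi_i^2=(1+o(1))b,\qquad\max_it|\xi_i|\le1,\qquad\sum_iC(t|\xi_i|)=(1+o(1))m'.\tag{A.1}$$

If $b\le m^3$, this is immediate, since $\xi_i=\pm1$. Otherwise, each class has at most $2b/m^3$ members. So $\sum_i\xi_i^2$ has mean $b$ and variance at most $4b^2/m^3$, and $\Pr\{|\xi_i|>\sqrt b/m\}\le2e^{-m/4}$. Thus, with probability $1-o(1)$, the first relation holds and $t$ and all the $t|\xi_i|$ are $o(1)$. The last relation then follows from $C(u)\sim u^2/(2\ln2)$ and $bC(t)=m'$.

Fix $B$ satisfying (A.1), and consider independent signs $\zeta_i$ with means $t\xi_i$. Their law has divergence $(1+o(1))m'$ from the uniform law. Under it, $\sum_i\zeta_i\xi_i$ has mean $(1+o(1))tb$ and variance at most $(1+o(1))b$. Since $tb\ge\sqrt{m'b}$, an event of the form $\sum_i\zeta_i\xi_i\ge(1-o(1))tb$ has probability $1-o(1)$.

Let $p_0$ be the probability of this event under uniform signs. By the data processing inequality,
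$$(1-o(1))\log(1/p_0)\le(1+o(1))m'+1,$$
so $2^{m-1}p_0\to\infty$.

Take $2^{m-1}$ independent uniform periodic words together with their complements. Then $F\ge0$ always, and $F\ge(1-o(1))tb$ with probability $1-o(1)$. Since $t\ge(1-1/(2r))\beta(m/b)$, some such codebook has the required property. $\square$

*Proof of Lemma 3:* This is the second-moment argument of the leftover hash lemma [15], adapted to overlapping windows.

Call two regular blocks *close* if their sums $\sigma_\alpha$ differ for at most $\ell/r$ addresses. A regular block close to a given block is determined by three pieces of data:

- its addresses, for which there are $2^{\ell d}$ choices;
- the set of addresses where the sums differ, for which there are at most $2^{2^d}\le2^{2r\ell}$ choices;
- the payloads of the records that repeat an address, or are the first with an address in that set. There are at most $3\ell/r$ such records, and so at most $2^{3\ell d}$ choices.

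Indeed, each remaining payload is fixed by the corresponding sum. Since $d\ge2r$ for large $k$, the total is at most $2^{5\ell d}\le2^{5b/r}$. Thus two independent uniform blocks are regular and close with probability at most $p=2^{-b(1-5/r)}$. By (8),

$$2^mp\le1,\qquad p^{r-1}\le2^{-(r-6)b}\le2^{-k-b}.\tag{A.2}$$

Fix regular words $w,w'$. Let $I$ be the set of indices $j$ for which $B_j$ and $B_j'$ are close. Let $\nu$ be the number of $i$, $r<i\le J$, whose window $\{i-r,\dots,i-1\}$ is contained in $I$.

For $j\notin I$, the sums differ at a fraction at least $1/(2r^2)$ of all addresses. Hence, except with probability $Je^{-T/(2r^2)}\le2^{-mJ}b^{-2}$, the set $A$ contains such an address for every $j\notin I$. For such an $A$, the pair $(\kappa_i(w),\kappa_i(w'))$ is uniform on $\mathbb F_2^{2m}$ whenever the window of $i$ is not contained in $I$.

Given any $A$, the factors of $\Lambda_\theta(w)\Lambda_\theta(w')$ belonging to different $i$ are independent. Each has mean at most $2^m$, and has mean 1 if its pair of keys is uniform. Therefore

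$$E_\theta\big[(\Lambda_\theta(w)-1)(\Lambda_\theta(w')-1)\big]\le2^{m\nu}\mathbf 1\{\nu\ge1\}+b^{-2}.\tag{A.3}$$

If $\nu\ge1$, then $|I|\ge\nu+r-1$. Summing over regular pairs and using (A.2), we get

$$\sum_{w,w'}P(w)P(w')\,2^{m\nu}\mathbf 1\{\nu\ge1\}\le\sum_{I:\,|I|\ge r}p^{|I|}\,2^{m(|I|-r+1)}\le2^{J-k-b}.\tag{A.4}$$

For a cell $K$, let $Z_K$ be the sum of $P(w)(\Lambda_\theta(w)-1)$ over the regular $w\in K$. Let $e_K$ be the part of the left side of (A.4) with $w,w'\in K$. By (A.3), $E_\theta Z_K^2\le e_K+b^{-2}P(K)^2$. The Cauchy–Schwarz inequality gives

$$\sum_KE_\theta|Z_K|\le\sqrt{2^{k+1}\,2^{J-k-b}}+\frac1b\le\frac2b.$$

By (9), the words that are not regular add at most $1/b$. $\square$

## APPENDIX B

*Proof of Lemma 4:* An *expression* is a product of the symbols $\tau_0^{\pm1},\tau_1^{\pm1}$, composed from right to left. It has a value in each machine $g_y$. We first construct short expressions that act on one machine only, using commutators as in Barrington's theorem [16].

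Since $d$ is odd, $\tau_0^d=(\infty\;0)$. Conjugating by $\tau_1$ gives $(\infty\;1)$, and conjugating this by $(\infty\;0)$ gives $(0\;1)$. Conjugating the last two by powers of $\tau_0$ gives all the transpositions $(\infty\;i)$ and $(0\;i)$. Thus every transposition is the value, in all the machines at once, of an expression of length $O(S)$.

Call an expression a *test* for a set of machines if its value is one fixed 3-cycle in those machines and the identity in all others. For $i,i'\in\{2,\dots,d\}$, consider the commutator of
$$\tau_1(\infty\;i)\tau_1^{-1}=(\infty\;\,y(i))\qquad\text{and}\qquad(0\;i').$$
It is a test, of length $O(S)$, for the condition $y(i)=i'$.

The 3-cycle of a test can be changed into any other by conjugating with a permutation of at most six points, which adds $O(S)$ to the length. The commutator of two 3-cycles with exactly one common point is a 3-cycle. So two tests of length at most $l$ yield a test of length $4l+O(S)$ for the intersection of their sets. After $\lceil\log d\rceil$ rounds of pairing, we obtain a test for any single $y$.

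Consequently, there is an $l$ with $S^3\le l=O(S^3)$ such that, for every $y$, some expression $\omega_y$ of length at most $l$ moves $q_y$ in $g_y$ and is the identity in all other machines. Since $\omega_y$ is conjugate to a commutator, its exponents sum to zero.

Next we use entropy increments to obtain approximate invariance, an idea from the theory of random walks on groups [17]. For fair bits $x_1,x_2,\dots$, let $\Pi_t=\tau_{x_t}\cdots\tau_{x_1}\in\mathrm{Sym}(\Omega)^Y$, and let $\mu_t$ be its law. Write $\mu_t\omega$ for the law of $\Pi_t\omega$. Then

$$\delta_t\triangleq H(\mu_{t+1})-H(\mu_t)=I(x_1;\Pi_{t+1})=\frac12\sum_{x=0,1}D(\mu_t\tau_x\,\|\,\mu_{t+1}).$$

By data processing, $\delta_t$ is nonincreasing. Hence
$$\delta_t\le\frac{H(\mu_{t+1})}{t+1}\le\frac{4kS\log S}{t+1}.$$
By Pinsker's inequality,

$$\|\mu_t\tau_x-\mu_{t+1}\|_1=\|\mu_{t+1}\tau_x^{-1}-\mu_t\|_1\le2\sqrt{\delta_t}.$$

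Let $L=\lceil128\,l^2kS\log S\rceil$, and apply the last inequality once for each symbol of $\omega_y$. The time index stays above $L/2$, and it ends at $L$ because the exponents sum to zero. Therefore

$$\|\mu_L\omega_y-\mu_L\|_1\le2l\sqrt{8kS(\log S)/L}\le\tfrac12.\tag{B.1}$$

Let $Q_y=g_y(q_y,U)$, where $U=x_1^L$. Replacing $\Pi_L$ by $\Pi_L\omega_y$ changes $Q_y$ and leaves the other coordinates $Q_{-y}$ unchanged. So a guess of $Q_y$ from $Q_{-y}$ cannot be correct for both $\Pi_L$ and $\Pi_L\omega_y$. By (B.1), its two probabilities of being correct differ by at most $1/4$, so each is at most $5/8$. It follows that $H(Q_y|Q_{-y})\ge\log(8/5)>1/2$. The joint entropy is at least the sum of these $4k$ conditional entropies. $\square$

*Proof of Lemma 5:* Run $a_y$ from $q$ and from $q'$ on the same input $V$. The difference $D$ of the gains is a martingale, with an increment of $\pm2$ when the two guesses disagree and 0 otherwise. Thus $ED^2$ is four times the expected number of disagreements.

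The pair of states is a Markov chain on fewer than $S^2$ ordered pairs of distinct states. It is doubly stochastic, and it is irreducible because $\tau_0$ and $\tau_1$ generate $\mathrm{Sym}(\Omega)$. The guesses disagree on at least half of the pairs. So from some pair $z^*$, the expected number of disagreements in $L$ steps is at least $L/2$.

The mean return time to each pair is less than $S^2$. Every possible transition $z\to z'$ has probability at least $1/2$, so the mean time to get from $z'$ back to $z$ is at most $2S^2$. Retracing a path that starts at $z^*$, we see that the mean time to reach $z^*$ from any pair is at most $2S^4$. From any pair, the expected number of disagreements is therefore at least $L/2-2S^4\ge L/4$, and $ED^2\ge L$.

Azuma's inequality gives $ED^4=O(L^2)$. By Hölder's inequality,
$$E|D|\ge\frac{(ED^2)^{3/2}}{(ED^4)^{1/2}}\ge c_1\sqrt L.\qquad\square$$
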